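\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A Short Proof of Consistency\\ for Cellular Tree Classifiers}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Can a classification tree reach the Bayes error when each node decides whether to split by looking at its own data only? Biau and Devroye showed that it can, using median splits and a lookahead stopping rule with parameters $\alpha,\beta>0$. Their theorem holds in $\mathbb R^d$ for all distributions with nonatomic marginals, provided $d\alpha+2\beta<1$. We give a short, self-contained proof that rests on two counting arguments and Hoeffding's inequality. The same proof gives almost sure convergence under the weaker condition $d\alpha+\beta\le1$, and this condition is sharp.
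\medskip

\noindent\emph{Index Terms} --- Tree classifiers, cellular computation, strong consistency, $k$-$d$ trees, sample compression.
\medskip

\noindent\emph{Mathematics Subject Classification}: 62G05, 62G20.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A tree classifier is called cellular when all its nodes run the same program, and the only input of that program is the part of the sample that reaches the node. In particular, a node knows neither its depth nor the total sample size. The model is due to Biau and Devroye (2013). After treating a simple randomized rule, they construct a deterministic one, whose consistency is their main result (Theorem 4.1 of their paper). Our aim is to give a simpler proof of that theorem.
\medskip

Let $(\bX,Y),(\bX_1,Y_1),(\bX_2,Y_2),\dots$ be i.i.d.\ pairs in $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the law of $\bX$, and let $\eta(\bx)=\mathbb P\{Y=1\,|\,\bX=\bx\}$. The error $L(g)=\mathbb P\{g(\bX)\ne Y\}$ of a classifier $g$ attains its minimum $L^\star$ at the Bayes rule $g^\star=\mathbf 1_{[\eta>1/2]}$. When $g_n$ is built from the first $n$ pairs, $L(g_n)$ is computed conditionally on them. The rule is consistent if $\mathbb EL(g_n)\to L^\star$, and strongly consistent if $L(g_n)\to L^\star$ almost surely.
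\medskip

The partitions we study are the $k$-$d$ trees of Bentley (1975). Their statistical analysis usually goes through the diameters of the cells: see Devroye, Gy\"orfi and Lugosi (1996, Section 20.3) for median trees, Scornet (2016) for quantile forests, and Bazzani and Dasgupta (2026) for explicit bounds. Lugosi and Nobel (1996) give general conditions for the strong consistency of data-dependent partitions. These conditions include shrinking cells, whereas a cellular tree may well stop at its root. Early stopping of CART has been analyzed by Xu, Cai and Tan (2026), with a threshold that depends on $n$ and under structural assumptions on the distribution. For the cellular rule itself, the only proof we have seen is the original one.

\subsection{The spirit of the proof}

Biau and Devroye cut the tree at one level and treat separately what happens above and below it. Above the cut, they use the stopping rule to compare each leaf with a finer partition. We keep both ideas. Their level, however, is defined implicitly, by balancing an approximation error against an estimation error, and the argument then needs rates of convergence for several empirical quantities. This takes fourteen auxiliary statements, including a diameter theorem adapted from the literature and a study of products of beta variables.
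\medskip

We cut instead where the cells hold a {\bf bounded} number of points, and we rely on three observations.
\begin{enumerate}
\item A cell stops whenever its lookahead descendants all vote alike. This is a deterministic statement, and it removes the need to estimate the lookahead error.
\item A hyperplane perpendicular to an axis meets at most a fraction $2^{-k}$ of the cells at level $k$. This count, classical in range searching (Bentley, 1975; Lee and Wong, 1977), replaces the diameter theorem.
\item A median partition can be rebuilt from the unordered set of its medians. One union bound, in the manner of sample compression (Littlestone and Warmuth, 1986), then turns counts into probabilities.
\end{enumerate}
The bound obtained in the third step is of the same kind as the uniform deviation inequality of Lugosi and Nobel (1996). Compression has been used before to prove strong consistency, for a nearest neighbor rule, by Kontorovich, Sabato and Weiss (2017).
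\medskip

Section 2 recalls the classifier and states the theorem, and Section 3 contains the whole proof. Section 4, which is not needed for the theorem, shows that the condition on the parameters is sharp.

\section{The non-randomized cellular tree classifier}

Assume throughout that the marginals of $\bX$ are nonatomic. Hyperplanes perpendicular to an axis then have $\mu$-measure zero, and almost surely no two data points share a coordinate. For $A\subset\mathbb R^d$, let $N_y(A)$ be the number of $i\le n$ with $\bX_i\in A$ and $Y_i=y$, and put
$$N(A)=N_0(A)+N_1(A),\qquad M(A)=\min\big(N_0(A),N_1(A)\big).$$
Thus $M(A)$ counts the training errors of a majority vote in $A$.
\medskip

An open box holding $N\ge1$ data points is \emph{cut} in a given direction by the perpendicular hyperplane through the point of rank $\lfloor(N+1)/2\rfloor$ in that direction. This point, the \emph{pivot}, belongs to neither of the two resulting open boxes. A cell is \emph{split} into $2^d$ children by cutting it in direction 1, cutting both halves in direction 2, and so on up to direction $d$. We write $\mathcal P_k(A)$ for the $2^{dk}$ descendants of a cell $A$ after $k$ generations of splits, and $\mathcal P_k=\mathcal P_k(\mathbb R^d)$ for the cells at \emph{level} $k$. None of this depends on the labels.
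\medskip

Fix $\alpha,\beta>0$. A cell $A$ looks $k^+=\lfloor\alpha\log_2(N(A)+1)\rfloor$ generations ahead and computes, with $0/0=0$,
$$\hat L_n(A)=\frac{M(A)}{N(A)},\qquad \hat L_n(A,k^+)=\frac1{N(A)}\sum_{B\in\mathcal P_{k^+}(A)}M(B).$$
Its decision $\theta(A)$ is the following.
\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textsf{Stop ($\theta(A)=0$) when
$$\big|\hat L_n(A)-\hat L_n(A,k^+)\big|\le\big(N(A)+1\big)^{-\beta},$$
and split ($\theta(A)=1$) otherwise.}
\end{minipage}}
\end{center}
The tree is grown by applying this rule recursively, starting from $\mathbb R^d$. On a leaf $A$, the classifier $g_n$ equals 1 if $N_1(A)>N_0(A)$, and 0 otherwise. Its values on the cutting hyperplanes do not affect $L(g_n)$.

\begin{theo}\label{main}
Let $\alpha,\beta>0$ satisfy $d\alpha+\beta\le1$, and suppose that $\bX$ has nonatomic marginals. Then $L(g_n)\to L^\star$ almost surely, and $\mathbb EL(g_n)\to L^\star$.
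\end{theo}

The theorem of Biau and Devroye is the convergence of $\mathbb EL(g_n)$ in the case $d\alpha+2\beta<1$.

\section{Proof of Theorem \ref{main}}

\subsection{Notation and preliminary results}

The only concentration result we use is that of Hoeffding (1963): if $Z$ is a sum of at most $r$ independent $\{0,1\}$-valued variables and $u\ge0$, then each of $\mathbb P\{Z\ge\mathbb EZ+u\}$ and $\mathbb P\{Z\le\mathbb EZ-u\}$ is at most $e^{-2u^2/r}$.
\medskip

We first record the deterministic properties of the tree.

\begin{fact}\label{fact}
\begin{enumerate}
\item[]
\item[$(i)$] If $2^{dk}\le N(A)+1$, then the construction of $\mathcal P_k(A)$ never has to cut an empty box, it uses $2^{dk}-1$ pivots, and every $B\in\mathcal P_k(A)$ satisfies
$$\left\lfloor\frac{N(A)+1}{2^{dk}}\right\rfloor-1\le N(B)\le\frac{N(A)}{2^{dk}}.$$
\item[$(ii)$] If $B_1,\dots,B_r$ are disjoint subsets of $A$, then $\sum_sM(B_s)\le M(A)$. Hence $\theta(A)=0$ if and only if
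\begin{equation}\label{stop}
M(A)-\sum_{B\in\mathcal P_{k^+}(A)}M(B)\le\frac{N(A)}{(N(A)+1)^{\beta}}.
\end{equation}
\item[$(iii)$] Let $d\alpha+\beta\le1$. If there is a label $y$ such that $N_y(B)\ge N(B)/2$ for all $B\in\mathcal P_{k^+}(A)$, then $\theta(A)=0$.
\end{enumerate}
\end{fact}

\noindent{\bf Proof}\quad A cut replaces $N+1$ by $\lfloor(N+1)/2\rfloor$ on one side and by $\lceil(N+1)/2\rceil$ on the other. In particular, it leaves at most $N/2$ points on either side. Statement $(i)$ follows by induction. For $(ii)$, note that $\sum_sM(B_s)\le\sum_sN_y(B_s)\le N_y(A)$ for both values of $y$.

In $(iii)$, we have $M(B)=N_{1-y}(B)$ for every $B$, while $M(A)\le N_{1-y}(A)$. The left side of (\ref{stop}) is therefore at most the number of pivots. With $N=N(A)$, this number is
$$2^{dk^+}-1\le(N+1)^{1-\beta}-1\le N(N+1)^{-\beta}.\eqno\blacksquare$$

\begin{rem}
When $d\alpha\le1$, we have $2^{dk^+}\le N(A)+1$, so the lookahead is well defined by $(i)$. A cell with $k^+=0$ stops, so the tree is well defined and finite.
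\end{rem}

The next proposition says that a fixed set seldom separates the data points of a deep cell. For a Borel set $G\subset\mathbb R^d$, let
$$D_k(G)=\sum_{A\in\mathcal P_k}\min\big(N(A\cap G),N(A\setminus G)\big).$$

\begin{pro}\label{pure}
If $k=k_n\to\infty$ and $2^{dk}\le n$, then $D_k(G)/n\to0$ almost surely.
\end{pro}

\noindent{\bf Proof of Proposition \ref{pure}}\quad Consider a hyperplane perpendicular to an axis. When a box is cut parallel to it, the hyperplane meets at most one of the two halves. This is the case in $k$ of the $dk$ rounds of cuts. The hyperplane therefore meets at most $2^{dk-k}$ cells of $\mathcal P_k$, and by Fact \ref{fact}$(i)$ these hold at most $n2^{-k}$ data points.

Let $\delta>0$. Finite unions of rectangles form an algebra that generates the Borel sets, so one of them, $G'$, has $\mu(G\triangle G')<\delta$. The boundary of $G'$ is covered by a finite number $h$ of hyperplanes as above. A cell $A$ that meets none of them lies inside $G'$ or outside $G'$, and so contributes at most $N(A\cap(G\triangle G'))$ to $D_k(G)$. Thus
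$$D_k(G)\le hn2^{-k}+N(G\triangle G').$$
By the strong law of large numbers, $\limsup D_k(G)/n\le\delta$ almost surely, and $\delta$ is arbitrary.\hfill$\blacksquare$
\medskip

The second proposition lets us replace probabilities by counts. Let $\nu$ be the law of $(\bX,Y)$ and $\nu_n$ the empirical law of the first $n$ pairs. For $F\subset\mathbb R^d\times\{0,1\}$ and $V\subset\mathbb R^d$, put $F_V=\{(\bx,y)\in F:\bx\in V\}$.

\begin{pro}\label{compress}
Let $\eps\in(0,1)$ and $m\ge1$ satisfy $m\eps^2>2\log(2em)$. Let $k=k_n$ satisfy $2^{dk}\le n/m$ for $n\ge m$, and let $F$ be a fixed Borel set. Then, almost surely, for all $n$ large enough,
$$\nu(F_V)\le\nu_n(F_V)+\eps\quad\mbox{for every union $V$ of cells of $\mathcal P_k$.}$$
\end{pro}

\noindent{\bf Proof of Proposition \ref{compress}}\quad Put $t=2^{dk}$, so that $t\le n/m\le n\eps/2$. For $J\subset\{1,\dots,n\}$ of size $t-1$, let $\mathcal P^J$ be the level-$k$ partition built from the points $(\bX_i)_{i\in J}$ alone, with its cells numbered from left to right in the tree.

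If $J$ indexes the $t-1$ pivots of $\mathcal P_k$, then $\mathcal P^J=\mathcal P_k$. Indeed, each box that is cut on the way to $\mathcal P_k$ has equally many of these pivots on the two sides of its cut. Its own pivot is thus the median of the pivots it contains, and by induction the two constructions make the same cuts.

Now fix any $J$ of size $t-1$ and any subset of $\{1,\dots,t\}$, and let $V$ be the union of the corresponding cells of $\mathcal P^J$. Given $(\bX_i)_{i\in J}$, the number $Z$ of indices $i\notin J$ with $(\bX_i,Y_i)\in F_V$ is binomial $(n-t+1,\nu(F_V))$. Its mean is at least $n\nu(F_V)-n\eps/2$, and $Z\le n\nu_n(F_V)$. By Hoeffding's inequality,
$$\mathbb P\{\nu(F_V)>\nu_n(F_V)+\eps\}\le e^{-n\eps^2/2}.$$
Since $(2en/t)^t$ increases with $t\le n$, the number of choices is
$$\binom n{t-1}2^t\le\Big(\frac{2en}t\Big)^t\le(2em)^{n/m}.$$
The condition on $m$ makes $(2em)^{n/m}e^{-n\eps^2/2}$ summable in $n$, and the Borel--Cantelli lemma applies.\hfill$\blacksquare$

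\subsection{Proof of the theorem}

Fix $\eps\in(0,1/2)$, and then an integer $m$ so large that
\begin{equation}\label{m}
m\eps^2>2\log(2em),\qquad m^{-\beta}\le\eps,\qquad 2^dm\,e^{-2\eps^2(m^\beta-2)}\le\eps.
\end{equation}
For $n\ge m$, let $k=k_n$ be the integer with $m\le n/2^{dk}<2^dm$. Then $k\to\infty$ and, by Fact \ref{fact}$(i)$,
\begin{equation}\label{size}
\begin{aligned}
N(A)+1&\ge m2^{d(k-\ell)}&&\mbox{for }A\in\mathcal P_\ell,\ \ell\le k,\\
N(A)+1&\le2^dm&&\mbox{for }A\in\mathcal P_k.
\end{aligned}
\end{equation}

\paragraph{Reduction to two counts.} Truncate the cellular tree at level $k$. Let $\mathcal L$ be the set of leaves of the truncated tree, and let $\bar g_n$ be the majority vote on these leaves. Among the cells of $\mathcal P_k$, let $V_y$ be the union of those on which $\bar g_n=y$, and let $U$ be the union of those with $\theta=1$, whether or not the cellular tree reaches them. Finally, put
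$$G_0=\{\eta\le1/2-\eps\},\qquad G_1=\{\eta\ge1/2+\eps\},\qquad G=G_0\cup G_1.$$
The rules $g_n$ and $\bar g_n$ agree $\mu$-almost everywhere outside $U$. Changing a decision at $\bx$ changes the conditional error by $|2\eta(\bx)-1|$, which is at most 1 on $G$ and at most $2\eps$ elsewhere. Hence
$$L(g_n)\le\nu(V_0\times\{1\})+\nu(V_1\times\{0\})+\mu(U\cap G)+2\eps.$$
Apply Proposition \ref{compress} to the first three terms, with $F=\mathbb R^d\times\{1\}$, $\mathbb R^d\times\{0\}$ and $G\times\{0,1\}$. Almost surely, for all $n$ large enough,
\begin{equation}\label{two}
L(g_n)\le\frac1n\sum_{A\in\mathcal L}M(A)+\frac{N(U\cap G)}n+5\eps\stackrel{\mathrm{def}}{=}\mathrm I+\mathrm{II}+5\eps.
\end{equation}

\paragraph{The term I.} Put $j=\lfloor d\alpha k\rfloor$, so that $j\le k$ and $j\to\infty$. A leaf $A\in\mathcal L$ at a level $\ell<k$ satisfies (\ref{stop}). By (\ref{m}) and (\ref{size}), replacing $A$ by the cells of $\mathcal P_{k^+}(A)$ lowers the sum $\sum_{A\in\mathcal L}M(A)$ by at most $\eps N(A)$, and the new cells are at level
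$$\ell+k^+\ge\ell+\lfloor d\alpha(k-\ell)\rfloor\ge j.$$
After doing this for all such leaves, we have disjoint cells, each contained in a cell of $\mathcal P_j$. Fact \ref{fact}$(ii)$ then gives
$$\mathrm I\le\eps+\frac1n\sum_{B\in\mathcal P_j}M(B).$$
Let $G^\star=\{g^\star=1\}$, and let $E(B)$ count the training errors of $g^\star$ in $B$. Then $N_1(B)\le E(B)+N(B\cap G^\star)$ and $N_0(B)\le E(B)+N(B\setminus G^\star)$. Taking the minimum and summing over $B$, we obtain
$$\mathrm I\le\eps+\frac1n\sum_{i=1}^n\mathbf 1_{[g^\star(\bX_i)\ne Y_i]}+\frac{D_j(G^\star)}n.$$
By the strong law and Proposition \ref{pure}, $\limsup\mathrm I\le L^\star+\eps$ almost surely.

\paragraph{The term II.} Call a cell of $\mathcal P_k$ \emph{pure} if its data points all lie in $G_0$, or all lie in $G_1$. A cell that is not pure but has a data point in $G$ contributes at least 1 to $D_k(G_0)+D_k(G_1)$. Let $W$ be the number of pure cells with $\theta=1$. Since each cell holds at most $n/2^{dk}<2^dm$ points,
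\begin{equation}\label{II}
\mathrm{II}\le2^dm\,\frac{D_k(G_0)+D_k(G_1)}n+\frac W{2^{dk}}.
\end{equation}
As $m$ is fixed, the first term tends to 0 almost surely by Proposition \ref{pure}.

To bound $W$, condition on $\bX_1,\dots,\bX_n$. The cells are then fixed and the labels are independent. Let $A$ be pure, with its points in $G_y$, so that each of its labels equals $y$ with probability at least $1/2+\eps$. By Fact \ref{fact}$(i)$ and (\ref{size}), there are at most $2^dm$ cells $B\in\mathcal P_{k^+}(A)$, and each has
$$N(B)\ge(N(A)+1)^{1-d\alpha}-2\ge m^\beta-2.$$
By Fact \ref{fact}$(iii)$, $\theta(A)=1$ requires $N_y(B)<N(B)/2$ for one of them. By Hoeffding's inequality and (\ref{m}), this has probability at most
$$2^dm\,e^{-2\eps^2(m^\beta-2)}\le\eps.$$
Distinct cells of $\mathcal P_k$ use disjoint sets of labels, so their decisions are conditionally independent. A second use of Hoeffding's inequality gives
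$$\mathbb P\{W\ge2\eps\,2^{dk}\}\le\exp(-2\eps^22^{dk})\le\exp\Big(-\frac{2\eps^2n}{2^dm}\Big),$$
which is summable in $n$. By (\ref{II}) and the Borel--Cantelli lemma, $\limsup\mathrm{II}\le2\eps$ almost surely.
\medskip

Returning to (\ref{two}), we get $\limsup L(g_n)\le L^\star+8\eps$ almost surely. Since $\eps$ is arbitrary and $L^\star\le L(g_n)\le1$, it follows that $L(g_n)\to L^\star$ almost surely and in expectation.\hfill$\blacksquare$

\section{A complementary result}

Fact \ref{fact}$(iii)$ works because the threshold is large enough to absorb the pivots lost during the lookahead. When it is not, these pivots alone force large cells to split. We keep the assumption $d\alpha\le1$, under which the rule needs no convention for cutting empty boxes.

\begin{pro}\label{sharp}
Suppose that $d\alpha\le1<d\alpha+\beta$. If $Y$ is independent of $\bX$ and $\mathbb P\{Y=1\}=1/3$, then $\liminf\mathbb EL(g_n)>L^\star$.
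\end{pro}

\noindent{\bf Proof of Proposition \ref{sharp}}\quad Here $\mathbb EL(g_n)-L^\star=\mathbb P\{g_n(\bX)=1\}/3$. Take an integer $m\ge2^{1/\alpha}\ge2$ and define $k$ as in Section 3.2, so that (\ref{size}) holds. Condition on $\bX,\bX_1,\dots,\bX_n$, and let $A_\ell$ be the cell of $\mathcal P_\ell$ that contains $\bX$.

For $\ell<k$, the cell $A_\ell$ has $k^+\ge1$. Of the $2^{dk^+}-1$ pivots of its lookahead, exactly $2^{d(k^+-1)}-1$ lie in $A_{\ell+1}$. The others form a set $S_\ell$ of size
$$r_\ell\ge2^{dk^+-1}\ge2^{-d-1}\big(N(A_\ell)+1\big)^{d\alpha}.$$
Since $d\alpha>1-\beta$ and $N(A_\ell)+1\ge m2^{d(k-\ell)}$, we can choose $m$, independently of $n$, so that
$$\frac{r_\ell}6>\big(N(A_\ell)+1\big)^{1-\beta}\ \mbox{ for all }\ell<k,\qquad\mbox{and}\qquad\sum_{\ell<k}2e^{-r_\ell/18}\le\frac12.$$
By Hoeffding's inequality, the number of labels 1 in $S_\ell$ lies between $r_\ell/6$ and $r_\ell/2$, except with probability at most $2e^{-r_\ell/18}$. So, with probability at least $1/2$, we have $M(S_\ell)\ge r_\ell/6$ for all $\ell<k$. By Fact \ref{fact}$(ii)$, the left side of (\ref{stop}) for $A_\ell$ is at least $M(S_\ell)$. On this event, therefore, $A_0,\dots,A_{k-1}$ all split.

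The event involves only labels outside $A_k$, and $1\le N(A_k)<2^dm$. Independently of it, all labels in $A_k$ equal 1 with probability at least $3^{-2^dm}$. When both events occur, $A_k$ is a leaf and $g_n(\bX)=1$. Hence $\mathbb EL(g_n)\ge L^\star+3^{-2^dm}/6$ for all $n\ge m$.\hfill$\blacksquare$

\end{document}
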